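# Regression is not enough: the limits of efficient causal mediation with intermediate confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimation of causal effects rests on the premise that only the few functions in the efficient influence function (EIF) need to be modelled. Existing estimators of interventional (in)direct effects use more: a conditional distribution of the mediator or of the intermediate confounder, or draws from one. We prove that the premise fails for these effects. In a randomized trial with bounded weights, all functions in the EIF can be known up to one common bit, and yet no test of the sign of either effect beats a coin toss at any sample size. The same holds for every reparameterization that does not depend on how the two variables are coded. When all their levels have positive probability, we find the minimax risk up to constants. It can exceed the efficiency bound by a factor exponential in the smaller of the two dimensions. Finally, we identify the obstruction in a general class of g-formulas. Dimension-free efficient estimation from regression models is possible if and only if any two high-dimensional variables with a common child in the graph of the formula are adjacent.

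## 1. Introduction

Mediation analysis asks how much of the effect of a treatment is carried by a given intermediate variable. Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are generally not identified when treatment affects a confounder of the mediator and the outcome (Avin et al., 2005). Interventional effects (VanderWeele et al., 2014; Vansteelandt and Daniel, 2017) remain identified, and they have become a standard choice in that setting.

Non-parametric estimators of such effects are built from the efficient influence function (van der Laan and Rose, 2011; Chernozhukov et al., 2018). One learns the regressions and weights that appear in it and leaves the rest of the distribution alone. For natural effects, a few regressions suffice, whatever the dimension of the mediator and however its distribution varies with the covariates.

Díaz et al. (2021) derived the EIF for interventional effects and removed the mediator density from it. Their estimators still need the conditional distribution of either the confounder or the mediator, so they require one of the two to be low-dimensional. Two later papers address this restriction. Rudolph et al. (2024) obtain the weights by classifying observations against draws from a reference law, which amounts to learning conditional densities relative to that law. Liu et al. (2024) assume that a conditionally independent copy of the confounder is available, and approximate it by a permutation. The guarantees in all three papers assume convergence rates for the nuisance estimators. This leaves open whether the difficulty lies in the parameterization or in the estimand.

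We show that it lies in the estimand. We work in a very favourable setting, in which the statistician holds a finite list of candidates for the nuisance functions and one candidate is exactly right. There are three results.

(i) Two candidates are enough to make the signs of the interventional effects untestable (Theorem 1). This covers every nuisance function whose definition does not depend on the coding of the mediator and the confounder.

(ii) Under full support, the minimax risk is of order $\min\{1,(\Lambda/n)^{1/2}\}$, where $\Lambda$ bounds the ratio of the largest to the smallest conditional probability of the confounder. The efficiency bound does not grow with $\Lambda$. For vectors of binary variables, the gap is exponential in the smaller of the two dimensions (Theorem 2).

(iii) For g-formulas on an arbitrary graph, the pattern found in interventional effects is the only obstruction. Without it, sequential regression is efficient in every dimension (Theorem 3). With it, both lower bounds apply (Theorem 4).

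Our lower bounds hide a random type in the covariate. This device is familiar from Robins and Ritov (1997), and it is related to the hardness of conditional independence testing (Shah and Peters, 2020). The closest results are in offline reinforcement learning, where a finite model for the value function need not suffice even under overlap (Foster et al., 2022; Jia et al., 2024). From that work we also take the idea of candidates that disagree only where the data are uninformative. There, however, a finite model for the density ratios restores learnability (Uehara et al., 2020). Here the density ratios are modelled too, and they do not help.

Other lower bounds start from given nuisance errors or error budgets (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Gu et al., 2026). We address the prior question of whether correct models yield accurate nuisance estimators at all. The estimator in Theorem 3 uses known tools: sequential regression (Bang and Robins, 2005), recursive debiasing (Chernozhukov et al., 2022), and variable elimination (Lauritzen and Spiegelhalter, 1988). The new part of (iii) is the converse, which shows that these tools reach exactly as far as is possible.

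## 2. Notation and definition of the estimation problem

We observe $n$ independent copies of $O=(W,A,Z,M,Y)\sim P$. The covariate $W$ takes values in $[0,1]$, into which any vector can be recoded. The treatment is $A\in\{a',a^\star\}$, the intermediate confounder is $Z\in\{-1,1\}^{d_Z}$, the mediator is $M\in\{-1,1\}^{d_M}$, and the outcome is $Y\in\{-1,1\}$. We write $P_w$ for the law of $(A,Z,M,Y)$ given $W=w$, $P_n$ for the empirical law, and $\|\cdot\|$ for the $L_2(P)$ norm.

As in Díaz et al. (2021), $g(a\mid w)$ and $h(a\mid m,w)$ are conditional probabilities of $A$, and $q(z\mid a,w)$ and $r(z\mid a,m,w)$ are those of $Z$. We use $p$ for those of $M$, and $b(a,z,m,w)$ for the outcome regression.

### 2.1 Interventional effects

Let
$$\theta(a_1,a_2)=E\sum_{z,m}b(a_1,z,m,W)\,q(z\mid a_1,W)\,p(m\mid a_2,W),\qquad \theta=\theta(a',a^\star).$$
Under the assumptions of VanderWeele et al. (2014), the direct effect is $\theta-\theta(a^\star,a^\star)$ and the indirect effect is $\theta(a',a')-\theta$. Define
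$$c(z,m,w)=\frac{p(m\mid a^\star,w)}{p(m\mid a',z,w)},\qquad u(z,w)=\sum_m b(a',z,m,w)\,p(m\mid a^\star,w),$$
$$t(m,w)=\sum_z b(a',z,m,w)\,q(z\mid a',w),\qquad v(w)=\sum_z u(z,w)\,q(z\mid a',w).$$
By Theorem 1 of Díaz et al. (2021), the EIF is $D_P-\theta$, where
$$D_P=\frac{1\{A=a'\}}{g(a'\mid W)}\{c\,(Y-b)+u-v\}+\frac{1\{A=a^\star\}}{g(a^\star\mid W)}(t-v)+v.$$
Fix $0<\varepsilon\le1/4$. Positivity means that
$$g\ge\varepsilon,\qquad p(m\mid a^\star,w)\le p(m\mid a',z,w)/\varepsilon\quad\text{whenever }q(z\mid a',w)>0. \tag{1}$$
It implies $|D_P|\le7/\varepsilon^2$, so the efficiency bound is at most a constant in every dimension.

### 2.2 Models for the nuisance functions

Let $\eta_P=(g,h,q/r,c,b,u,t,v)$. This vector determines $D_P$. A *candidate* is a vector of functions with the same arguments. For a set $\mathcal C$ of candidates, we write $\eta_P\in\mathcal C$ if $\eta_P$ agrees almost surely, where it is defined, with a member of $\mathcal C$. For a set $\mathcal P$ of laws, the minimax risk with $J$ candidates is
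$$\mathfrak R_n(\mathcal P,J)=\sup_{|\mathcal C|\le J}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P:\ \eta_P\in\mathcal C}E_P|\hat\theta-\theta|.$$
The estimator knows $\mathcal C$ and may be randomized.

A different choice of nuisance functions might seem to offer a way around a lower bound for $\eta_P$. The following definition lets us treat such choices all at once.

**Definition 1.** Fix a subset of $\{Z,M\}$, possibly empty, and let $o$ denote a value of its members. Consider a rule $\Phi(\mu,o)$, with values in any set, defined for laws $\mu$ of $(A,Z,M,Y)$ and values $o$ of positive $\mu$-probability. The rule is *intrinsic* if its value is unchanged when the levels of $Z$ and the levels of $M$ are permuted, in the same way in $\mu$ and in $o$. We then call $(w,o)\mapsto\Phi(P_w,o)$ an intrinsic nuisance function.

Dependence on $a$ or $y$ is carried in the value of $\Phi$. Every component of $\eta_P$ is intrinsic. So is everything obtained from these by pointwise operations, conditional expectations given $W$ and other variables, and integration against $q$ or $p$. Even the density at the observed point, $q(Z\mid a',W)$, is intrinsic. The whole distribution $w\mapsto q(\cdot\mid a',w)$ is not.

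## 3. Optimal estimation of $\theta$ from its nuisance functions

**Theorem 1 (Two candidates cannot be told apart).** *Let $d_Z,d_M\ge4$. There are two sets of laws $\mathcal P_s$, $s\in\{-1,1\}$, with the following properties.*

*(i) Every law satisfies (1), with $W$ uniform and $g=1/2$. Almost surely, $r\ge1/4$, $h\ge1/3$, and $1/3\le c\le2$.*

*(ii) Every intrinsic nuisance function has a version that is common to all laws in $\mathcal P_s$ and does not depend on $w$.*

*(iii) On $\mathcal P_s$, both $\theta$ and the direct effect equal $s/12$, and the indirect effect equals $-s/12$.*

*(iv) For every $n$, the two worst-case error probabilities of any test of $\mathcal P_1$ against $\mathcal P_{-1}$ sum to at least one. Every estimator of $\theta$, or of either effect, has worst-case mean absolute error at least $1/12$.*

The statistician thus knows two complete sets of nuisance functions, knows that one is correct, and cannot choose between them. Since $v=s/12$, the nuisance functions themselves have no uniformly consistent estimator. The rate conditions in existing efficiency theorems therefore cannot be deduced from the simplicity of the functions being estimated.

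The theorem also shows that the independent copy assumed by Liu et al. (2024) carries real information. In our construction, a known bounded function of $M$ and that copy has mean $s/3$, so a sample average would reveal $s$. No procedure can produce such copies from the data for all these laws.

The mechanism is as follows. A correct regression is a linear restriction on $P_w$, so it survives when covariate values with the same regression function are pooled. The functions $c$, $u$, and $t$ involve a product of two marginals of $P_w$, and pooling does not preserve such products. Two hypotheses can then pool to exactly the same law while giving different values of $\theta$.

Theorem 1 concerns the worst case at each sample size. With a slightly larger model, the failure occurs at a single fixed law, in the spirit of Ritov and Bickel (1990).

**Corollary 1 (No pointwise rate).** *There is a fixed class $\mathcal C$ of bounded candidates, covered by $O(\delta^{-2})$ balls of $L_2$ radius $\delta$ whenever $W$ is uniform, with the following property. For every sequence of estimators and every positive sequence $r_n\to0$, some law $P$ with $\eta_P\in\mathcal C$ satisfies Theorem 1(i) and*
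$$\limsup_{n\to\infty}P(|\hat\theta_n-\theta|\ge r_n)\ge1/2.$$

The laws in Theorem 1 give conditional probability zero to some levels of $Z$ and $M$. We now exclude this. Let $\mathcal P(\Lambda)$ contain the laws that satisfy (1) and
$$\sup_{z,w}q(z\mid a',w)\le\Lambda\inf_{z,w}q(z\mid a',w).$$
Let $\mathcal Q$ contain the laws that satisfy (1) and for which changing one coordinate of $(z,m)$ changes $P(z,m\mid a,w)$ by a factor of at most 36. Under $\mathcal Q$, no coordinate is nearly determined by the others. The number 36 is only a convenient constant.

**Theorem 2 (Minimax risk under full support).** *Let $d=\min(d_Z,d_M)$. There is a constant $C$, depending only on $\varepsilon$, such that the following hold for all $n\ge1$ and $J\ge2$.*

*(i) If $d\ge4$ and $\Lambda\ge400$, then*
$$C^{-1}\min\{1,(\Lambda/n)^{1/2}\}\le\mathfrak R_n\{\mathcal P(\Lambda),J\}\le C\min\{1,(\Lambda\log J/n)^{1/2}\}.$$

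*(ii) If $d\ge200$, then*
$$C^{-1}\min\{1,e^{d/256}n^{-1/2}\}\le\mathfrak R_n(\mathcal Q,J)\le C\min\{1,36^{d}(\log J/n)^{1/2}\}.$$

For fixed $J$, part (i) is sharp up to constants. Part (ii) shows that the logarithm of the sample size needed for a small fixed error is of order $\min(d_Z,d_M)$. One of the two variables can have any dimension at no cost. If both have more than a constant multiple of $\log n$ coordinates, the risk stays bounded away from zero. The restriction imposed by Díaz et al. (2021) is thus a property of the estimation problem.

The loss persists as $n\to\infty$. For all $n\ge\Lambda$, the quantity $n\mathfrak R_n^2$ is of order $\Lambda$, while the efficiency bound is at most a constant. The two candidates in this lower bound depend on $n$ only through one scalar amplitude.

## 4. Efficient estimation of general g-formulas

Now let $O=(W,A,V_1,\dots,V_K)$. The treatment $A$ takes values in any finite set, $V_k\in\{-1,1\}^{d_k}$, and $V_K=Y$ is binary. Let $G$ be a directed acyclic graph on $\{1,\dots,K\}$, numbered in topological order, in which every node has a directed path to $K$. Assign to each node a non-empty set $\mathcal A_k$ of treatment values, and define
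$$p_k(v_k\mid v_{\mathrm{pa}(k)},w)=P(V_k=v_k\mid V_{\mathrm{pa}(k)}=v_{\mathrm{pa}(k)},\,A\in\mathcal A_k,\,W=w).$$
Let $\Pi$ be the law that draws $W$ from $P$ and then draws each $V_k$ from $p_k$. The estimand is
$$\theta_G=E_\Pi(Y).$$
The graph only specifies the formula: $P$ need not satisfy any conditional independence. This class includes the g-formula of Robins (1986) and edge g-formulas for a point treatment (Shpitser and Tchetgen Tchetgen, 2016). The graph $Z\to Y\leftarrow M$ gives $\theta$.

Divide the nodes into a set $L$ of low-dimensional variables, which contains $K$, and a set $H$ of high-dimensional variables. We are prepared to model conditional probabilities of the former. Definition 1 extends by replacing $\{Z,M\}$ with $\{V_k:k\in H\}$. For a value $x$ of $V_L$, put
$$S_k=(W,V_{\mathrm{pa}(k)\cap H}),\qquad E_k(x)=\{A\in\mathcal A_k,\ V_{\mathrm{pa}(k)\cap L}=x_{\mathrm{pa}(k)\cap L}\}.$$
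Positivity now means that, for all $k$ and $x$,
$$P\{E_k(x)\mid S_k\}\ge\varepsilon\ \text{ almost surely},\qquad \Pi(S_k\in\cdot)\le P(S_k\in\cdot)/\varepsilon. \tag{2}$$
Two nodes are *unmarried* if they have a common child and are not adjacent.

### 4.1 One-step estimator

Suppose that no two nodes of $H$ are unmarried. Let $\tau(l)$ be the last parent of $l$ that lies in $H$, with $\tau(l)=0$ if there is none. Fix $x$ and suppress it from the notation. For $k=K,\dots,1$, define
$$R_k(S_k)=E(F_k\mid S_k,E_k),\qquad F_k=\begin{cases}1\{V_k=x_k\},&k\in L,\\ \prod_{l:\tau(l)=k}R_l(S_l),&k\in H,\end{cases}$$
and set $F_0=x_K\prod_{l:\tau(l)=0}R_l(W)$.

Let $F_{k\setminus l}$ denote $F_k$ with the factor $R_l$ omitted. Put $\alpha_0=1$ and $1_{E_0}=1$. For $l=1,\dots,K$, with $k=\tau(l)$, define
$$\pi_l(S_l)=P(E_l\mid S_l),\qquad N_l(S_l)=E(\alpha_k1_{E_k}F_{k\setminus l}\mid S_l),\qquad\alpha_l=N_l/\pi_l.$$
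Let $\eta$ collect the functions $(R_k,\pi_k,N_k)$ over all $k$ and $x$. Each is an intrinsic nuisance function and an ordinary regression. Put
$$D(\eta)=\sum_x\Big\{F_0+\sum_{k=1}^K\alpha_k1_{E_k}(F_k-R_k)\Big\}. \tag{3}$$

Given $J$ candidates for $\eta$, the estimator is computed as follows.

*Step 1.* Truncate the candidates so that $0\le R_k\le1$, $\varepsilon\le\pi_k\le1$, and $|N_k|\le\varepsilon^{-K}$. Split the sample into halves.

*Step 2.* Divide one half into equal parts, one for each regression. Select each function from its candidates by least squares, in the order defined above, using earlier fits to form the responses.

*Step 3.* Evaluate (3) at the fitted functions on the other half. Exchange the halves, and let $\hat\theta$ be the average of the $n$ values.

**Theorem 3 (Dimension-free efficiency).** *Suppose that no two nodes of $H$ are unmarried and that (2) holds. Then $D(\eta)-\theta_G$ is the EIF of $\theta_G$. If $\eta$ is one of $J\ge2$ given candidates, then*
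$$E\big|\hat\theta-\theta_G-(P_n-P)D(\eta)\big|\le\frac{C\log J}{n},\qquad |D(\eta)|\le C.$$
*The constant $C$ depends only on $K$, $\varepsilon$, and the dimensions of the variables in $L$.*

The estimator is therefore uniformly efficient when $\log J=o(n^{1/2})$, however large the variables in $H$ are.

### 4.2 The converse

For a set $B$ of nodes, let $Q_B=E_\Pi(Y\mid V_B,W)$ and $\rho_B=\Pi(V_B\mid W)/P(V_B\mid W)$. For any graph and any law with full support, differentiating each factor $p_k$ gives the EIF
$$Q_\emptyset-\theta_G+\sum_{k=1}^K\frac{1\{A\in\mathcal A_k\}\,\rho_{\mathrm{pa}(k)}}{P(A\in\mathcal A_k\mid V_{\mathrm{pa}(k)},W)}\big\{Q_{\mathrm{pa}(k)\cup\{k\}}-Q_{\mathrm{pa}(k)}\big\}.$$

**Theorem 4 (An unmarried pair is an obstruction).** *Suppose that $i,j\in H$ are unmarried, and let $d=\min(d_i,d_j)$. Let $\varepsilon$ be small enough, depending only on the number of treatment values and the dimensions of the variables in $L$.*

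*(i) Let $d\ge4$. For every list of intrinsic nuisance functions there are two candidates such that, for every $n$, the minimax mean absolute error for $\theta_G$ under (2) is at least $2^{-K}$.*

*(ii) Let $d\ge200$. Restrict attention to laws that satisfy (2) and for which changing one coordinate of $v$ changes $P(v\mid a,w)$ by a factor of at most 108. Let the nuisance functions be $Q_B$, $\rho_B$, and $P(A=a\mid V_B,W)$ for all $B$ and $a$, together with $p_k$ for all $k\notin\{i,j\}$. For every $n$ there are two candidates for which the minimax mean absolute error is at least*
$$C^{-1}2^{-K}\min\{1,e^{d/256}n^{-1/2}\},$$
*where $C$ is an absolute constant.*

Theorems 3 and 4(i) leave no intermediate case. Either finitely many regressions give uniformly efficient estimation in every dimension, or no list of intrinsic nuisance functions gives even uniform consistency.

## 5. Illustration

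The table applies the criterion to common estimands.

| Estimand | Graph of the formula | Variables that may be high-dimensional |
|---|---|---|
| Natural effects | $M\to Y$ | $M$ |
| Longitudinal g-formula | complete | all covariates |
| Path-specific effects with ordered mediators (Zhou, 2022) | complete | all mediators |
| Mediator drawn given the confounder (Zheng and van der Laan, 2017) | $Z\to M\to Y$ and $Z\to Y$ | both $Z$ and $M$ |
| Interventional effects | $Z\to Y\leftarrow M$ | one of $Z$ and $M$ |
| Effects through separate mediators (Vansteelandt and Daniel, 2017) | $M_1\to Y\leftarrow M_2$ | one of $M_1$ and $M_2$ |

The fourth and fifth rows differ by one edge. Díaz et al. (2021) choose the fifth because its indirect effect includes the path $A\to Z\to M\to Y$. Our results give the statistical cost of that choice. An analysis in which both variables are high-dimensional needs an assumption beyond the functions in the EIF, such as a model for one of the two conditional distributions.

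Our results do not preclude methods that make such assumptions. The graphical criterion covers formulas in which each variable is drawn once and each factor conditions on $W$. We have not tried to match the constants in the exponents of Theorem 2(ii).

# Supplementary material

## S1. Two preliminary lemmas

Let $\mu_\zeta$ be finitely many laws on a finite set, called *types*, with weights $\omega_\zeta$ that sum to one. Their *family* consists of all laws for which $W$ is uniform and every $P_w$ is one of the types. Their *pooled law* $\bar P$ has $W$ uniform and independent of the other variables, which have law $\sum_\zeta\omega_\zeta\mu_\zeta$.

**Lemma 1 (Hidden types).** *For every non-negative statistic $F$ of $n$ observations, the supremum of $E_PF$ over the family is at least $E_{\bar P}F$. Consequently, if a parameter takes the constant values $\theta_0$ and $\theta_1$ on two families, every estimator has worst-case mean absolute error over their union at least*
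$$\tfrac12|\theta_0-\theta_1|\,\{1-\mathrm{TV}(\bar P_0^n,\bar P_1^n)\}. \tag{4}$$

*Proof.* Divide $[0,1]$ into $N$ equal cells and assign them independent types with probabilities $\omega_\zeta$. This defines a prior on the family. Given that $W_1,\dots,W_n$ lie in distinct cells, the sample has the same law under the prior mixture as under $\bar P^n$. The two laws are therefore within $n^2/(2N)$ in total variation. Letting $N\to\infty$ proves the first claim for bounded $F$, and truncation gives the general case. For (4), apply the first claim to each loss and integrate $|\hat\theta-\theta_0|+|\hat\theta-\theta_1|\ge|\theta_0-\theta_1|$ against $\bar P_0^n\wedge\bar P_1^n$. ∎

The proof shows that a continuous covariate is not essential. At a given $n$, our risk lower bounds hold up to constants when $W$ takes $16n^2$ values, as it can with about $2\log_2n+4$ binary coordinates.

**Lemma 2 (Selection by least squares).** *Let $f(X)=E(Y\mid X,E)$ for an event $E$, and suppose that $f$ agrees almost surely on $E$ with one of $J\ge2$ given functions. From $n$ independent copies of $(X,1_E,\bar Y)$, let $\hat f$ minimize the empirical mean of $1_E\{\bar Y-f'(X)\}^2$ over these functions $f'$. If $Y$, $\bar Y$, and the functions are bounded, then*
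$$E\|1_E(\hat f-f)\|^2\le C\big\{\|1_E(\bar Y-Y)\|^2+\log J/n\big\},$$
*where $C$ depends only on the bound.*

*Proof.* We use Theorem 7.1 of Györfi et al. (2002). For a bounded response and $J$ bounded functions, it states that the expected squared $L_2$ distance from the least squares choice to the regression function is at most twice the smallest such squared distance, plus $C(1+\log J)/n$. Apply it with response $1_E\bar Y$ and covariate $(X,1_E)$. The regression function is $1_E\bar f$, where $\bar f=E(\bar Y\mid X,E)$. Jensen's inequality gives $\|1_E(\bar f-f)\|\le\|1_E(\bar Y-Y)\|$, and the triangle inequality completes the proof. ∎

## S2. Theorem 1

*Proof.* Let $Z\in\{1,2,3,4\}$ and $M=(B,T)$. Here $T\in\{-1,1\}$, and $B$ is one of the six vectors in $\{-1,1\}^4$ whose entries sum to zero. Code these levels injectively in the two cubes, and give all other levels probability zero.

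For $s\in\{-1,1\}$ and $\zeta\in\{1,2,3,4\}$, define
$$\mu_{s,\zeta}(z,B)=\tfrac19\,1\{z\ne\zeta,\ B_\zeta=-s\}\,k_s(z,B),\qquad k_s(z,B)=\begin{cases}3/4,&B_z=s,\\3/2,&B_z=-s.\end{cases} \tag{5}$$
The support is a $3\times3$ table. Every row and every column has two cells with $B_z=s$ and one with $B_z=-s$. Hence (5) is a law with uniform marginals on the rows and columns, and $k_s$ is its ratio to the product of these marginals. Under that product, $B_Z$ has mean $s/3$.

Complete each type as follows. The treatment is a fair coin, independent of $(Z,B)$. Given $(A,Z,B)$, the bit $T$ has mean $0$ under $a'$ and mean $1/2$ under $a^\star$. Given all of these, $Y$ has mean $TB_Z/2$ under $a'$ and mean $0$ under $a^\star$. Let $\mathcal P_s$ be the family of these four types, with equal weights.

*Parts (i) and (iii).* On the support, $r=k_s/3$, $c=(1+T/2)/k_s$, and $h(a'\mid M,W)\in\{2/5,2/3\}$. This proves (i). We also have
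$$\theta(a',a')=\theta(a^\star,a^\star)=0,\qquad\theta=\tfrac12\cdot\tfrac12\cdot\tfrac s3,$$
which proves (iii).

*Part (ii).* Suppose that $o$ has positive probability under both $\mu_{s,\zeta}$ and $\mu_{s,\zeta'}$. Let the transposition of $\zeta$ and $\zeta'$ act on the value of $Z$ and on the positions of $B$. It preserves $B_Z$, so it maps one completed type to the other. It also fixes $o$: if $o$ includes $z$, then $z\notin\{\zeta,\zeta'\}$, and if $o$ includes $B$, then $B_\zeta=B_{\zeta'}=-s$. Therefore
$$\Phi(\mu_{s,\zeta},o)=\Phi(\mu_{s,\zeta'},o)$$
for every intrinsic rule. This common value is the required version.

*Part (iv).* Fix $(z,B)$. The number of $\zeta\ne z$ with $B_\zeta=-s$ is two if $B_z=s$ and one otherwise. In both cases the average of (5) over $\zeta$ is $1/24$. The conditional law of $(A,T,Y)$ given $(Z,B)$ depends on neither $s$ nor $\zeta$. The two pooled laws are thus identical, and Lemma 1 gives both claims. ∎

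## S3. Corollary 1

*Proof.* Let $\eta_{1}$ and $\eta_{-1}$ be the two candidates for $\eta_P$ from Theorem 1. Put $I_j=(2^{-j},2^{-j+1}]$ for $j\ge1$. For each sequence of signs $(s_j)$, let $\mathcal C$ contain the candidate that equals $\eta_{s_j}$ when $w\in I_j$. Candidates with the same first $k$ signs agree outside a set of probability $2^{-k}$, which gives the covering bound. A law that uses types with sign $s_j$ on $I_j$ has $\eta_P\in\mathcal C$ and $\theta=\sum_j2^{-j}s_j/12$.

Choose an increasing sequence $n_j$ with $r_{n_j}\le2^{-j}/12$. Define a prior by drawing the signs independently and uniformly, dividing $I_j$ into $jn_j^2$ equal cells, and drawing an independent uniform $\zeta$ for each cell.

Condition on all signs and types outside $I_j$. As in Lemma 1, the mixture laws of $n_j$ observations under $s_j=1$ and $s_j=-1$ are within $1/j$ in total variation. The corresponding values of $\theta$ differ by $2^{-j}/6$. The prior mean of $P(|\hat\theta_{n_j}-\theta|\ge r_{n_j})$ is therefore at least $(1-1/j)/2$. By the reverse Fatou lemma, the prior mean of the upper limit is at least $1/2$, so some law attains at least that value. ∎

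## S4. Theorem 2

### Upper bounds

*Proof.* The estimator zero has risk at most one, so we may assume $n\ge4$. Truncate the candidates for $b,u,t,v$ to $[-1,1]$, split the sample into four parts, and put $\Delta=\log J/n$. Let $\lambda$ be the uniform law on the levels of $Z$. With $q=q(\cdot\mid a',\cdot)$, put $\Lambda_1=\sup q/\lambda$ and $\Lambda_2=\sup\lambda/q$. Both are at least one, and $\Lambda_1\Lambda_2\le\Lambda$.

1. On the first part, regress $Y$ on $(Z,M,W)$ among units with $A=a'$. By Lemma 2 and (1), the expected squared error of $\hat b$ under $P(dw)\,q(z\mid a',w)\,p(m\mid a^\star,w)$ is at most $C\Delta$. With $\lambda$ in place of $q$, it is at most $C\Lambda_2\Delta$.

2. On the second part, attach an independent $\tilde Z\sim\lambda$ to each unit. Among units with $A=a^\star$, regress $\hat b(a',\tilde Z,M,W)$ on $(\tilde Z,W)$, using the candidates for $u$. By Lemma 2 and $g\ge\varepsilon$, the expected squared error of $\hat u$ is at most $C\Lambda_2\Delta$ under $P(dw)\lambda(z)$. It is thus at most $C\Lambda\Delta$ under $P(dw)q(z\mid a',w)$.

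3. On the third part, regress $\hat u(Z,W)$ on $W$ among units with $A=a'$, using the candidates for $v$. Lemma 2 gives $E\|\hat v-v\|^2\le C\Lambda\Delta$.

4. Average $\hat v(W)$ over the fourth part. The mean absolute error is at most $C(\Lambda\Delta)^{1/2}$.

This proves the upper bound in (i). The same argument applies with the roles of $Z$ and $M$ exchanged. One attaches a uniform $\tilde M$, learns $t$ among units with $A=a'$, and learns $v=E\{t(M,W)\mid A=a^\star,W\}$ among the others.

Under $\mathcal Q$, each marginal inherits the bound 36 on the effect of changing one coordinate. The variable of dimension $d$ thus has conditional probabilities within a factor $36^d$ of uniform. Taking $\Lambda=36^{2d}$ gives the upper bound in (ii). ∎

### A construction with full support

Let $X$ be a uniform sign. Let $U$ be an independent sign vector whose law has full support and is invariant under $U\mapsto-U$. Write $\nu$ for the law of $(X,U)$. Let $\phi(U)$ be an odd function with $|\phi|<1$, and define
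$$e=1\{\phi=0\},\qquad\psi=1-|\phi|,\qquad\sigma=\operatorname{sign}\phi,\qquad\bar e=\nu e,\qquad\delta=\nu\{(1-e)\psi\},$$
with $\operatorname{sign}0=0$. Put
$$f_0=X(1-e),\qquad f_1=X\sigma.$$
A prime denotes evaluation at a second pair $(X',U')$.

**Lemma 3.** *Suppose that $1/4\le\bar e\le3/4$. There are two weighted collections of types for $\{(X,U),(X',U')\}$, indexed by $j\in\{0,1\}$ and each of full support, with the following properties.*

*(a) The two collections have the same weighted average. Under it, $f_0f_0'\ne f_1f_1'$ with probability at most $2\delta$.*

*(b) In collection $j$, the ratio of the joint law to the product of its two marginals is a function $k_j$ that does not depend on the type. Moreover, $k_1=1$ and $1/2\le k_0\le2$.*

*(c) Under both marginals of every type in collection $j$, the function $f_j$ has the same mean $\beta_j$. Moreover, $\beta_1=0$ and $\beta_0\ge3/128$.*

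*(d) The function $k_0$ depends only on $(X,e)$ and $(X',e')$. In collection 0, the marginal laws of these two pairs do not depend on the type.*

*Proof.* All densities are relative to $\nu\otimes\nu$. Collection 0 has two types of equal weight, indexed by $\xi\in\{-1,1\}$, with densities
$$(1+\xi\phi)(1+\xi\phi')\{1+(Xe'+X'e)/8\}.$$
Since $\phi$ is odd and $\phi e=0$, the first marginal has density $(1+\xi\phi)(1+\bar eX/8)$, and the second has the same form. Hence
$$k_0=\frac{1+(Xe'+X'e)/8}{(1+\bar eX/8)(1+\bar eX'/8)},\qquad\beta_0=\frac{\bar e(1-\bar e)}8.$$
These formulas give (b) and (c) for $j=0$. Part (d) follows because $e$ is even and $\phi$ is odd. Using $\phi e=0$ again, the average density is
$$1+\phi\phi'+(Xe'+X'e)/8. \tag{6}$$

For collection 1, define the strictly positive functions
$$G_{1\xi}=1-\psi/2+\xi\phi,\qquad G_{2\xi}=1-\psi/4+\xi X/2,\qquad G_{3\xi}=\psi/2+\xi e/4.$$
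The six types have densities proportional to $G_{1\xi}G_{1\xi}'$, $G_{2\xi}G_{3\xi}'$, and $G_{3\xi}G_{2\xi}'$. The weight of each type is half the integral of its product. Averaging the three products over $\xi$ gives, respectively,
$$1-\frac\psi2-\frac{\psi'}2+\frac{\psi\psi'}4+\phi\phi',\qquad\frac{\psi'}2-\frac{\psi\psi'}8+\frac{Xe'}8,\qquad\frac\psi2-\frac{\psi\psi'}8+\frac{X'e}8.$$
Their sum is (6). Thus the weights sum to one and the two averages agree.

Each type in collection 1 is a product, so $k_1=1$. The functions $G_{1\xi}$ and $G_{3\xi}$ do not involve $X$, and $G_{2\xi}$ is even in $U$. All three are therefore orthogonal to $X\sigma$, which gives $\beta_1=0$.

Finally, $f_0f_0'\ne f_1f_1'$ only if $\sigma\sigma'=-1$. On that event, $e=e'=0$ and (6) equals $1-|\phi||\phi'|\le\psi+\psi'$. Its probability is at most $2\delta$. ∎

We use two choices of $(U,\phi)$.

*Choice A.* Let $U$ be uniform on $\{-1,1\}^2$ and let $\phi=(1-\kappa)(U_1+U_2)/2$, where $0<\kappa<1$. Then $\bar e=1/2$ and $\delta=\kappa/2$. Each function $G_{l\xi}$ takes values in $[\kappa/4,2]$ and has mean in $[1/8,2]$. It follows that every marginal density in collection 1 lies in $[\kappa/8,16]$. The marginal densities in collection 0 lie in the same interval.

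*Choice B.* Let $U$ have $D\ge198$ coordinates. Its law is a mixture of three product laws, with coordinate means $0$, $1/2$, and $-1/2$ and weights $1/2$, $1/4$, and $1/4$. With $\Sigma=\sum_lU_l$, put
$$\phi=\operatorname{sign}(\Sigma)\big\{1-2^{-(|\Sigma|-D/8)_+}\big\}.$$
By Hoeffding's inequality, $|\Sigma|>D/8$ has probability at most $2e^{-D/128}$ under the first component. Under each of the other two, $|\Sigma|<D/4$ has probability at most $e^{-D/32}$. Hence $1/4\le\bar e\le3/4$ and
$$\delta\le e^{-D/128}+\tfrac12\big(e^{-D/32}+2^{-D/8}\big)\le2e^{-D/128}.$$

Under Choice B, changing one coordinate changes $\nu$ by a factor of at most 3 and $\psi$ by a factor of at most 4. It cannot take $\phi$ from strictly positive to strictly negative. The other factors are controlled as follows.

- Where $\xi\phi\le0$, we have $1+\xi\phi=\psi$ and $G_{1\xi}=\psi/2$. Where $\xi\phi\ge0$, both functions lie in $[1/2,2]$. Each thus changes by a factor of at most 4.
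- Since $1/4\le G_{2\xi}\le3/2$ and $\psi/4\le G_{3\xi}\le3\psi/4$, these change by factors of at most 6 and 12.
- The function $1+(Xe'+X'e)/8$ changes by a factor of at most $5/3$.

Therefore, under every type, changing one coordinate changes the probability by a factor of at most 36.

### Lower bounds

*Proof.* Take $Z=(X,U)$ and $M=(X',U',T)$ from Lemma 3, and pad both with independent uniform signs. Let $A$ be a fair coin independent of the two pairs. Given these variables, let $T$ have mean $0$ under $a'$ and mean $1/2$ under $a^\star$. In collection $j$, let $Y$ have conditional mean $\gamma Tf_jf_j'$ under $a'$ and zero under $a^\star$, where $0<\gamma\le1/2$.

For every law in family $j$, we have $g=1/2$, and $h$ is a fixed function of $T$. By Lemma 3(b) and (c),
$$q/r=1/k_j,\qquad c=(1+T/2)/k_j,\qquad b(a',\cdot)=\gamma Tf_jf_j',$$
$$u=\gamma\beta_jf_j/2,\qquad t=\gamma\beta_jTf_j',\qquad v=\theta=\gamma\beta_j^2/2.$$
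These identities hold at every point and involve neither $w$ nor the type. Two candidates thus cover the two families. Since $c\le3$, condition (1) holds.

By Lemma 3(a), the two pooled laws agree on $(W,A,Z,M)$. Their conditional means of $Y$ differ by $2\gamma$ on an event of probability at most $2\delta$, and agree elsewhere. The Kullback–Leibler divergence is at most the chi-squared divergence, which is at most
$$2\delta\cdot\frac{4\gamma^2}{1-\gamma^2}\le11\delta\gamma^2.$$
Take $\gamma=\min\{1/2,(22n\delta)^{-1/2}\}$. Pinsker's inequality gives $\mathrm{TV}(\bar P_0^n,\bar P_1^n)\le1/2$. By (4), the minimax risk is at least
$$\gamma\beta_0^2/8\ge C^{-1}\min\{1,(n\delta)^{-1/2}\}.$$

For part (i), use Choice A with $\kappa=128/\Lambda$. All laws then belong to $\mathcal P(\Lambda)$, and $\delta=64/\Lambda$. For part (ii), use Choice B with $D=d-2$. All laws then belong to $\mathcal Q$, and $\delta\le2e^{-(d-2)/128}$. ∎

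## S5. Theorem 3

*Proof.* Constants below depend only on $K$, $\varepsilon$, and the dimensions of the variables in $L$.

*Representation of the estimand.* Suppose that $\tau(l)=k>0$. Every other parent of $l$ in $H$ precedes $k$ and is adjacent to it, so it is a parent of $k$. Thus $S_l$ is a function of $(V_k,S_k)$. With $v_L$ fixed at $x$, it follows that
$$R_k=\sum_{v_k}p_k\prod_{l:\tau(l)=k}R_l\quad(k\in H),\qquad R_k=p_k\quad(k\in L).$$

The map $\tau$ defines a tree rooted at 0. If $j\in H$ is a parent of $l$ in $G$, then either $\tau(l)=j$ or $j$ is a parent of $\tau(l)$. Iterating shows that $l$ lies in the subtree rooted at $j$. Hence $v_j$ appears only in factors belonging to that subtree, and sums over disjoint subtrees factorize. By induction,
$$\prod_{l:\tau(l)=0}R_l=\sum_{v_H}\prod_{k=1}^Kp_k,$$
and so $\theta_G=\sum_xE(F_0)$. The other terms of (3) have mean zero. Therefore $PD(\eta)=\theta_G$.

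*Second-order remainder.* Induction along the tree gives $|N_l|\le|\alpha_l|\le\varepsilon^{-K}$. Thus $D(\eta)$ is bounded, and Step 1 leaves the correct candidate unchanged almost surely.

For each $x$, the summand in (3) is a polynomial in the values $R_l(S_l)$ and $\alpha_l(S_l)$. With $k=\tau(l)$, its partial derivatives are
$$\frac{\partial}{\partial\alpha_l}:\ 1_{E_l}(F_l-R_l),\qquad\frac{\partial}{\partial R_l}:\ \alpha_k1_{E_k}F_{k\setminus l}-\alpha_l1_{E_l}.$$
At the true functions, both have conditional mean zero given $S_l$. Also, $\alpha_l$ is a Lipschitz function of $(N_l,\pi_l)$ on the ranges in Step 1. For any $\bar\eta$ in those ranges, Taylor's theorem now gives
$$|PD(\bar\eta)-\theta_G|\le C\|\bar\eta-\eta\|^2,\qquad\|D(\bar\eta)-D(\eta)\|\le C\|\bar\eta-\eta\|, \tag{7}$$
where the norm of a vector is the sum of the norms of its components.

*The influence function.* Consider $dP_\lambda=(1+\lambda s)\,dP$, with $s$ bounded and of mean zero. Along this path, conditional expectations of bounded functions change by $O(\lambda)$ uniformly. By induction, $\eta_\lambda-\eta=O(\lambda)$ uniformly. For small $\lambda$, positivity holds with $\varepsilon/2$, and (7) applies with that constant. Hence
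$$\theta_G(P_\lambda)-\theta_G(P)=(P_\lambda-P)D(\eta_\lambda)+\{PD(\eta_\lambda)-\theta_G\}=\lambda P\{sD(\eta)\}+O(\lambda^2).$$
Such scores are dense among square-integrable functions of mean zero. Thus $D(\eta)-\theta_G$ is the EIF.

*The estimator.* We may assume that every part of the sample is non-empty, since otherwise $n$ is bounded and the claim holds for any choice of candidates. Each response in Step 2 is bounded and is a Lipschitz function of earlier fits. Apply Lemma 2 conditionally on those fits. For $R_k$, use $\pi_k\ge\varepsilon$ to remove the indicator $1_{E_k}$ from the norm. Induction over the regressions gives
$$E\|\hat\eta-\eta\|^2\le C\log J/n.$$

Let $P'$ be the empirical law of the held-out half. Then
$$P'D(\hat\eta)-\theta_G-(P'-P)D(\eta)=(P'-P)\{D(\hat\eta)-D(\eta)\}+\{PD(\hat\eta)-\theta_G\}.$$
By independence of the halves and (7), the two terms on the right have mean absolute values at most $C(\log J)^{1/2}/n$ and $C\log J/n$. Combining the two halves completes the proof. ∎

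## S6. Theorem 4

*Proof.* Let $k_0$ be a common child of $i$ and $j$, and choose a directed path $k_0\to k_1\to\cdots\to k_r=K$. The path contains neither $i$ nor $j$, so $r\le K-3$. Write $Y_l$ for the first coordinate of $V_{k_l}$.

Given a type for $(V_i,V_j)$ and a function $f(v_i,v_j)$ with $|f|\le1/2$, extend the type as follows.

- Given $(V_i,V_j)$, the sign $Y_0$ has mean $f$.
- Given $(V_i,V_j,Y_0,\dots,Y_{l-1})$, the sign $Y_l$ has mean $Y_{l-1}/2$.
- The treatment and all remaining coordinates are uniform and independent of everything else.

The parents of $i$ include neither $j$ nor any node of the path, and likewise for $j$. Hence $p_i$ and $p_j$ are the two marginals of the type. Every other $p_k$ is the conditional law just specified. Thus $\Pi$ differs from $P$ only in making $V_i$ and $V_j$ independent given $W$, and
$$\theta_G=2^{-r}E_\Pi f(V_i,V_j).$$

For the types used below, $d\Pi/dP\le2$. Changing one coordinate of $V_L$ changes the probability under $P_w$ by a factor of at most 9. Condition (2) therefore holds for an $\varepsilon$ depending only on the quantities stated.

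*Part (i).* Use the types (5) for $(V_i,V_j)=(Z,B)$, with $f=B_Z/2$. The transposition in Section S2 preserves $f$, so it still maps one extended type to another and fixes every value in their common support. Each intrinsic nuisance function thus has a common version within each family. The pooled laws are identical, and $\theta_G=2^{-r}s/6$. By (4), the minimax risk is at least $2^{-r}/6\ge2^{-K}$.

*Part (ii).* Use the types of Lemma 3, with Choice B and $D=d-2$, padded with uniform signs. In family $\ell\in\{0,1\}$, take $f=\gamma f_\ell f_\ell'$. Changing one coordinate changes the probability by a factor of at most $36\cdot3=108$. The treatment probabilities and the $p_k$ with $k\notin\{i,j\}$ do not depend on the type. It remains to show the same for $Q_B$ and $\rho_B$.

If $B$ contains a node of the path, then $Q_B=2^{l-r}Y_l$ for the last such node $k_l$. Otherwise, $Q_B$ is $2^{-r}\gamma f_\ell f_\ell'$, with $f_\ell$ replaced by $\beta_\ell$ if $i\notin B$, and $f_\ell'$ replaced by $\beta_\ell$ if $j\notin B$. Neither expression depends on the type.

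In family 1, $\Pi=P$ on $(W,V)$, so $\rho_B=1$. In family 0, the ratio $dP/d\Pi$ is the function given by Lemma 3(b), and
$$1/\rho_B=E_\Pi(dP/d\Pi\mid V_B,W).$$
Both this ratio and the law of $(Y_0,\dots,Y_r)$ depend on $V_i$ and $V_j$ only through $(X,e)$ and $(X',e')$. Under $\Pi$ and given $W$, the variables $V_i$ and $V_j$ are independent. By Lemma 3(d), the laws of the two pairs do not depend on the type. Each of $V_i$ and $V_j$ is either conditioned on in full or integrated out, so Bayes' rule shows that $\rho_B$ does not depend on the type.

Two candidates therefore cover the two families. The pooled laws differ only in the conditional law of $Y_0$, so the divergence bound of Section S4 applies unchanged. With the same choice of $\gamma$, inequality (4) gives risk at least
$$2^{-r}\gamma\beta_0^2/4\ge C^{-1}2^{-K}\min\{1,e^{d/256}n^{-1/2}\}.$$
This completes the proof. ∎
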